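# Sublinear Low-Rank Approximation of Positive-Semidefinite Matrices under Entrywise Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the monotone entrywise losses under which a near-optimal low-rank approximation of an $n\times n$ positive semidefinite matrix can be found from $o(n^2)$ entries. They include every $\ell_p$ loss with $0\le p<\infty$ and the Huber and Tukey losses, and for all of them a number of queries nearly linear in $n$ suffices. For $p\ge1$ we also give a $(1+\epsilon)$-approximation algorithm whose running time is nearly linear in $n$. For large $n$, the query complexity of rank-$k$ approximation is $\widetilde\Theta(nk/\epsilon^2)$ under the $\ell_1$ loss, and $\widetilde\Theta(nk^{\max(1,p/2)})$ under the $\ell_p$ loss at constant accuracy.

# Chapter 1: Introduction

Kernel matrices and other large positive semidefinite (psd) matrices are often available only one entry at a time. When error is measured in the Frobenius norm, a near-optimal low-rank approximation can be found from a vanishing fraction of the entries [MW17, BCW20]. Squared error is sensitive to outlying entries, however, and a large literature replaces it by the $\ell_1$ loss or another entrywise loss. The algorithms in that literature read the whole input. This leads to the question: *for which losses can a psd matrix be approximated to relative error without reading most of it?*

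The known sublinear relative-error algorithms offer little guidance, because they rest on a spectral comparison of $\mathbf A$ with $\mathbf A^{1/2}$. We start instead from the length-squared sampler of Tian [Tia26], which uses only the inequality $\mathbf A_{ij}^2\le \mathbf A_{ii}\mathbf A_{jj}$ and is not tied to any norm. That sampler gives additive-error approximations, and Tian asks whether it can be applied to a residual matrix to give relative error. We show that it can, for every loss under which sublinear approximation is possible.

## 1.1 Our Results

A *loss* is a nonzero even function $g:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$ and has $g(0)=0$. For a psd matrix $\mathbf A\in\mathbb R^{n\times n}$ and $k\le n$, write

$$\|\mathbf M\|_g=\sum_{i,j}g(\mathbf M_{ij}),\qquad \operatorname{cost}(\mathbf L)=\|\mathbf A-\mathbf L\|_g,\qquad \mathrm{OPT}=\inf_{\operatorname{rank}\mathbf L\le k}\operatorname{cost}(\mathbf L).$$

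An *$\alpha$-approximation* is a matrix of rank at most $k$ and cost at most $\alpha\,\mathrm{OPT}$. We call $g$ *doubling* if $g(2x)\le 2^qg(x)$ for some constant $q>0$. We call it *stable* if for every $\epsilon\in(0,1]$ there is $C_\epsilon\ge1$ with

$$g(x+y)\le(1+\epsilon)g(x)+C_\epsilon\, g(y)\qquad\text{for all }x,y.\tag{1.1}$$

Stable losses are doubling. Our first result, proved in Theorem 5, Corollary 6 and Theorem 10, is the classification in Table 1.1.

| Loss | Examples | With $n\operatorname{poly}(k\log n)$ queries | Needs $\Omega(n^2)$ queries, even for $k=1$ |
|---|---|---|---|
| Stable | $\ell_p$ for $0\le p<\infty$, Huber, Tukey | Every factor $1+\epsilon$ | |
| Doubling, not stable | $\lvert x\rvert+\mathbb 1[\lvert x\rvert\ge1]$ | A constant factor | Some factor $1+\epsilon$, for infinitely many $n$ |
| Not doubling | $\max(0,\lvert x\rvert-1)$, $e^{\lvert x\rvert}-1$ | | Every factor |

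Table 1.1: Relative-error approximation of psd matrices in the entry-query model.

For stable losses we prove more. One set of $n\operatorname{poly}(k\log n)$ queries determines the cost of *every* rank-$k$ matrix to within $1\pm\epsilon$. The query bound therefore holds under any constraint on the output, such as nonnegative or binary factors.

Our second result (Theorem 8) treats $g(x)=|x|^p$ for fixed $p\ge1$. It finds a $(1+\epsilon)$-approximation with

$$\widetilde O\!\left(\frac{nk^{\max(1,p/2)}}{\epsilon^{2p}}+\operatorname{poly}(k/\epsilon)\right)\text{ queries and }\ \widetilde O\big(n\operatorname{poly}(k/\epsilon)\big)+2^{\operatorname{poly}(k/\epsilon)}\text{ operations.}$$

Here $\widetilde O$ hides polylogarithmic factors in $n$ and $1/\epsilon$. To our knowledge, no sublinear relative-error algorithm was known for any $p\neq2$. Theorems 11 and 12 show that, up to these factors and once $n\ge\operatorname{poly}(k/\epsilon)$, the query bound is optimal in $n$ and $k$ for every $p$. For $p=1$ and $k\ge2$ it is optimal in $\epsilon$ as well.

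## 1.2 Outline

Chapter 2 gives the tools we use and reviews earlier work. Chapter 3 develops a sampler for residuals and derives the upper bounds from it. Chapter 4 proves the lower bounds, and Chapter 5 lists what remains open.

# Chapter 2: Background

## 2.1 Preliminaries

Constants may depend on $g$, and in upper bounds we assume that $\epsilon$ is smaller than a suitable constant. Algorithms must succeed with probability $2/3$. We count real arithmetic operations, including powers, and treat the singular value decomposition (svd) as exact. We write $\mathbf M_k$ for the rank-$k$ truncated svd of $\mathbf M$. Low-rank matrices are stored in factored form.

**Loss Functions**

**Fact 1.** A doubling loss is positive away from zero. It satisfies $g(x+y)\le2^q(g(x)+g(y))$, and $g(tx)\le(2t)^qg(x)$ for $t\ge1$.

Suppose $g(tx)\le t^qg(x)$ for all $t\ge1$, as holds for the examples in the first row of Table 1.1. Then $g$ is stable with $C_\epsilon=\operatorname{poly}(1/\epsilon)$. Indeed, $g(x+y)$ is at most $(1+\lambda)^qg(x)$ when $|y|\le\lambda|x|$, and at most $(1+1/\lambda)^qg(y)$ otherwise. For $|x|^p$ with $p\ge1$, convexity gives $C_\epsilon=O(\epsilon^{1-p})$.

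Inequality (1.1) is familiar from the Brezis–Lieb lemma [BL83], where it controls the following quantity.

**Fact 2.** Let $g$ be stable and put $\psi(x,y)=g(x-y)-g(x)-g(y)$. Then

$$|\psi(x,y)|\le\epsilon\big(g(x)+g(y)\big)+2C_\epsilon\min\{g(x),g(y)\}.$$

To see this, apply (1.1) in both directions to get $|g(x-y)-g(x)|\le\epsilon g(x)+C_\epsilon g(y)$, and use the symmetry of $\psi$.

**Nyström Approximation**

For $S\subseteq[n]$, let $\mathbf A\langle S\rangle=\mathbf A_{*,S}\mathbf A_{S,S}^{+}\mathbf A_{S,*}$.

**Fact 3.** The residual $\mathbf A-\mathbf A\langle S\rangle$ is psd. Its $i$th diagonal entry is zero for $i\in S$. For $i\notin S$, it is the minimum of $\mathbf x^\top\mathbf A\mathbf x$ over vectors supported on $S\cup\{i\}$ with $x_i=1$.

**Bases and Sign Patterns**

**Fact 4** ([DDH+09]). Let $p\ge1$. Given an $n\times r$ matrix, one can compute in $n\operatorname{poly}(r\log n)$ operations a *well-conditioned* basis $\mathbf U$ of its column space, meaning that $\|\mathbf U\mathbf x\|_p$ and $\|\mathbf x\|_2$ agree to within a factor $\operatorname{poly}(r)$ for all $\mathbf x$.

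**Fact 5** ([War68, PR93]). Any $N\ge2$ polynomials of degree at most two in $v$ real variables take at most $N^{O(v)}$ sign patterns in $\{-,0,+\}^N$.

## 2.2 Sublinear and Entrywise Matrix Approximation

Musco and Woodruff [MW17] gave the first sublinear relative-error algorithm for psd matrices in the Frobenius norm, and asked which stronger guarantees are possible in sublinear time. Bakshi, Chepurko and Woodruff [BCW20] reduced the query complexity to a nearly optimal $\widetilde O(nk/\epsilon)$. Bhattacharjee, Epperly, Musco and Tian [BEMT26] note that the sampler of [Tia26] extends to $p$th powers of the entries of $\mathbf A$ itself. Their low-rank approximation guarantees are additive and in the Frobenius norm.

For general matrices under the $\ell_1$ loss, Song, Woodruff and Zhong [SWZ17] obtain a $\operatorname{poly}(k\log n)$-approximation in input-sparsity time. The same authors study which losses admit approximation by column subsets [SWZ19]. Approximation schemes for $\ell_p$ appear in [BBB+19, MaW21, ABH26] and are compared with ours in Table 3.1. All of these algorithms read every entry, which is necessary for general matrices.

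## 2.3 Sampling Primitives for Entrywise Losses

**Sensitivities**

**Fact 6.** Let $g$ be doubling and let $\mathcal W\subseteq\mathbb R^n$ be a subspace of dimension at most $2k$. There are $\sigma_j\ge0$ with $\sum_j\sigma_j\le K$ and $g(x_j)\le\sigma_j\|\mathbf x\|_g$ for all $\mathbf x\in\mathcal W$, where $K=O(k^{q+1}\log n)$. For $g(x)=|x|^p$ one may take $K=(2k)^{\max(1,p/2)}$.

The second bound is the standard one from Lewis weights; see [MMWY22]. The first follows by peeling, as in [VX12]. View the nonzero coordinates as linear functionals on $\mathcal W$, and repeatedly remove a maximum-volume basis of those that remain. By Cramer's rule, a coordinate $j$ in the $t$th basis is a combination, with coefficients in $[-1,1]$, of each of the first $t$ bases. Since these bases are disjoint, Fact 1 allows $\sigma_j=(4k)^q/t$.

**Regression Coresets**

Let $\|\cdot\|_p$ be the entrywise $\ell_p$ norm, $p\ge1$. Let $\mathbf B$ have $n$ columns and let $\mathcal W\subseteq\mathbb R^n$ be a subspace. A diagonal matrix $\mathbf S$ is a *coreset* for $(\mathbf B,\mathcal W)$ if $\|(\mathbf B-\mathbf X)\mathbf S\|_p=(1\pm\epsilon)\|\mathbf B-\mathbf X\|_p$ for every $\mathbf X$ with rows in $\mathcal W$.

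**Fact 7** ([WY24], Theorems 1.4 and 3.1, and Section 1.1.1 for $p=2$). Suppose $\dim\mathcal W\le d$ and $\beta\in(0,1)$.

(a) There is a coreset with at most $d^{\max(1,p/2)}\epsilon^{-\max(2,p)}\operatorname{polylog}(d/\epsilon)$ nonzero entries.

(b) There are probabilities $\pi_j$, with sum $\operatorname{poly}(d\log n/(\epsilon\beta))$, such that independently setting $\mathbf S_{jj}=\pi_j^{-1/p}$ with probability $\pi_j$, and $\mathbf S_{jj}=0$ otherwise, gives a coreset with probability at least $1-\beta$.

# Chapter 3: Fast Residual Sampling

In this chapter $g$ is doubling, and $\beta=c/\log n$ for a small constant $c$. We first show how to sample an entry of $\mathbf A-\mathbf L$ in proportion to its loss, for any $\mathbf L$ of rank at most $k$.

The matrix $\mathbf A-\mathbf L$ is not psd in general. However, it equals $\mathbf R+(\mathbf N-\mathbf L)$, where $\mathbf N$ is a Nyström approximation and $\mathbf R$ is its psd residual. The Nyström approximation may have a very large relative error [Tia26, Theorem 13], but rejection sampling only requires the *diagonal* of $\mathbf R$ to be small. We arrange this with a halving scheme like those used for column selection in [CGK+17, SWZ19].

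> **Algorithm 1: Pivot Selection**
>
> Start with $I=[n]$ and $S=\emptyset$. While $|I|\ge20k$:
> 1. Add to $S$ the elements of $\lceil\log_2(100n)\rceil$ independent uniform subsets of $I$ of size $20k-1$.
> 2. Remove from $I$ the $\lceil|I|/2\rceil$ indices at which the diagonal of $\mathbf A-\mathbf A\langle S\rangle$ is smallest.
>
> Add $I$ to $S$. Return $\mathbf N=\mathbf A\langle S\rangle$ and the diagonal of $\mathbf R=\mathbf A-\mathbf N$.

Since $|S|=O(k\log^2n)$, this takes $\widetilde O(nk)$ queries and $\widetilde O(nk^2)$ operations.

**Lemma 1.** *With probability at least $0.99$,*

$$\|\mathbf R\|_g\le\sum_{i,j}g\big(\sqrt{\mathbf R_{ii}\mathbf R_{jj}}\big)\le\Lambda\cdot\mathrm{OPT},\tag{3.1}$$

*where $\Lambda=O(n\log n+nk^{q+1})$. For $g(x)=|x|^p$ one may take $\Lambda=O(n+k^{p+2}\log^2n)$.*

*Proof.* The first inequality holds because $\mathbf R$ is psd. For the second, fix $\mathbf L^*$ of rank at most $k$ such that $\mathbf E=\mathbf A-\mathbf L^*$ has $\|\mathbf E\|_g\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, then $\mathbf A$ is a limit of matrices of rank at most $k$, and we take $\mathbf L^*=\mathbf A$.

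Consider a pass with $|I|=u$. Call $i\in I$ *good* if $g(\mathbf E_{ii})\le100\|\mathbf E\|_g/u$. At most $u/100$ indices are not good. Let $W$ be a uniform subset of $I$ of size $20k$. Let $a$ be the largest $|\mathbf E_{ii}|$ over good $i$, and let $b$ be the largest off-diagonal magnitude in $\mathbf E_{W,W}$. By Markov's inequality, $g(b)\le100(20k/u)^2\|\mathbf E\|_g$ with probability at least $0.99$.

Let $W'\subseteq W$ consist of $2k$ good indices. The orthogonal projector $\mathbf P$ onto the kernel of $\mathbf L^*_{W',W'}$ has trace at least $k$, so some $\mathbf P_{ii}\ge1/2$. The vector $\mathbf x=\mathbf P\mathbf e_i/\mathbf P_{ii}$, extended by zeros, has $x_i=1$ and $\|\mathbf x\|_2^2\le2$. Moreover,

$$\mathbf x^\top\mathbf A\mathbf x=\mathbf x^\top\mathbf E\mathbf x\le(a+2kb)\|\mathbf x\|_2^2\le2(a+2kb).$$

Since $W'$ was arbitrary, Fact 3 shows that fewer than $2k$ good indices $i\in W$ have $(\mathbf A-\mathbf A\langle W\setminus i\rangle)_{ii}>2(a+2kb)$. Hence a uniform $i\in W$ satisfies

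$$g\big((\mathbf A-\mathbf A\langle W\setminus i\rangle)_{ii}\big)\le\tau_u:=O\!\left(\frac1u+\frac{k^{q+2}}{u^2}\right)\mathrm{OPT},$$

except with probability $0.01+0.01+0.1<1/4$.

The set $W\setminus i$ is distributed like one subset in Step 1, and $i$ is uniform outside it. By Markov's inequality, with probability at least $1/2$ a single subset brings at least half of $I$ within the bound $\tau_u$. With probability at least $0.99$, some subset does so in every pass. Adding pivots cannot increase the residual diagonal, so every index removed in this pass has $g(\mathbf R_{ii})\le\tau_u$. Indices that are never removed have $\mathbf R_{ii}=0$.

Summing over the geometrically decreasing values $u\ge20k$ gives

$$\sum_ig(\mathbf R_{ii})=O(\log n+k^{q+1})\,\mathrm{OPT},\qquad\sum_i\sqrt{g(\mathbf R_{ii})}=O(\sqrt n+k^{q/2+1}\log n)\sqrt{\mathrm{OPT}}.$$

In general, use the first bound with $g(\sqrt{\mathbf R_{ii}\mathbf R_{jj}})\le g(\mathbf R_{ii})+g(\mathbf R_{jj})$. For $|x|^p$, the double sum in (3.1) is the square of the second sum. □

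> **Algorithm 2: Residual Sampling**
>
> Input: $\mathbf L$ of rank at most $k$. Let $h_{ij}=2^q\big[g(\sqrt{\mathbf R_{ii}\mathbf R_{jj}})+g(\mathbf N_{ij}-\mathbf L_{ij})\big]$.
>
> If $h=0$, report that $\mathbf A=\mathbf L$. Otherwise repeat until acceptance:
> 1. Draw $(i,j)$ with probability proportional to $h_{ij}$.
> 2. Query $\mathbf A_{ij}$, and accept $(i,j)$ with probability $g(\mathbf A_{ij}-\mathbf L_{ij})/h_{ij}$.

**Theorem 2.** *Suppose (3.1) holds, and let $\mathbf L$ have rank at most $k$. If $\mathbf L=\mathbf A$, Algorithm 2 reports this. Otherwise it returns $(i,j)$ with probability $g(\mathbf A_{ij}-\mathbf L_{ij})/\operatorname{cost}(\mathbf L)$, after $O(\Lambda)$ queries in expectation. From $O(\epsilon^{-2}\log(1/\beta))$ runs one can estimate $\operatorname{cost}(\mathbf L)$ to within $1\pm\epsilon$ with probability $1-\beta$.*

*For $g(x)=|x|^p$ with $p\ge1$, a run takes $n\operatorname{poly}(k\log n)$ operations in expectation.*

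*Proof.* By Fact 1, the acceptance probability in Step 2 is at most one. Also, $\|\mathbf N-\mathbf L\|_g\le2^q(\|\mathbf R\|_g+\operatorname{cost}(\mathbf L))$ and $\mathrm{OPT}\le\operatorname{cost}(\mathbf L)$, so

$$\operatorname{cost}(\mathbf L)\le\sum_{i,j}h_{ij}\le O(\Lambda)\operatorname{cost}(\mathbf L).$$

A round returns $(i,j)$ with probability $g(\mathbf A_{ij}-\mathbf L_{ij})/\sum h$. This gives the distribution and the query bound. By a Chernoff bound, the observed acceptance rate times $\sum h$ is the required estimate.

For $|x|^p$, write $\mathbf N-\mathbf L=\mathbf U\mathbf Y$ with $\mathbf U$ well-conditioned, and put

$$\bar h_{ij}=2^p\big(\mathbf R_{ii}^{p/2}\mathbf R_{jj}^{p/2}+\|\mathbf U_{i,*}\|_2^p\|\mathbf Y_{*,j}\|_2^p\big).$$

Then $h\le\bar h$ and $\sum\bar h\le\operatorname{poly}(k\log n)\sum h$. We propose from $\bar h$, which is a mixture of two product distributions with known total mass, and continue to Step 2 with probability $h_{ij}/\bar h_{ij}$. The extra rejections use no queries. The cost estimate now uses $\sum\bar h$ in place of $\sum h$. □

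From now on we condition on (3.1). An *improvement step* takes a matrix $\mathbf L_0$ of rank at most $k$ and cost $F>0$. With probability $1-O(\beta)$, it returns a matrix of rank at most $k$ and cost at most $\mathrm{OPT}+O(\epsilon)F$.

**Lemma 3.** *Starting from $\mathbf N_k$, a sequence of $O(\log n)$ improvement steps gives a $(1+O(\epsilon))$-approximation with probability at least $0.9$.*

*Proof.* Let $\mathbf L^*$ be as in Lemma 1. Every entry of $\mathbf N-\mathbf N_k$ has magnitude at most $\|\mathbf N-\mathbf L^*\|_F\le n\max_{i,j}|\mathbf N_{ij}-\mathbf L^*_{ij}|$. Thus $\|\mathbf N-\mathbf N_k\|_g\le n^2(2n)^q\|\mathbf N-\mathbf L^*\|_g$, and (3.1) gives $\operatorname{cost}(\mathbf N_k)\le n^{O(1)}\mathrm{OPT}$. After $t$ successful steps the cost is at most $\big(1+O(\epsilon)+O(\epsilon)^tn^{O(1)}\big)\mathrm{OPT}$. If the cost reaches zero, Algorithm 2 detects this and we stop. □

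We abort any algorithm that exceeds ten times our bound on its expected cost. This makes the bounds below hold in the worst case and leaves a success probability above $2/3$.

## 3.1 Flattening the Residual

Let $g$ be stable, and fix $\mathbf L_0$ with residual $\mathbf E=\mathbf A-\mathbf L_0$ and cost $F>0$. We will delete entries of $\mathbf E$ so that the rest lie under a *known* product distribution. The deleted entries may carry most of the loss. We show that they contribute almost the same amount to the cost of every low-rank matrix.

Two earlier ideas are related. The eigenvalue algorithm of [BDD+22] zeroes entries that are large relative to their row and column norms, which it assumes are given. In regression, [MMWY22] set aside targets too large for a fixed subspace to fit. Here the norms are unknown, and the deletion must work for all subspaces at once.

> **Algorithm 3: Flattening**
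>
> Set $\delta=\epsilon/C_\epsilon$, $\ \theta=\delta^2/K$, $\ s=\lceil\theta^{-1}\ln(1/(\delta\beta))\rceil$ and $T=s^2/(\delta^2\theta)$, with $K$ as in Fact 6.
> 1. Use Theorem 2 to compute $\widehat F\in[F,(1+\epsilon)F]$.
> 2. Draw $(i_1,j_1),\dots,(i_s,j_s)$ with Algorithm 2, and read these rows and columns.
> 3. Form the probability vectors
> $$\mu_i=\frac1s\sum_{t}\frac{g(\mathbf E_{ij_t})}{\|\mathbf E_{*,j_t}\|_g},\qquad\nu_j=\frac1s\sum_t\frac{g(\mathbf E_{i_tj})}{\|\mathbf E_{i_t,*}\|_g}.$$
> 4. Define $\bar{\mathbf E}_{ij}=\mathbf E_{ij}$ if $g(\mathbf E_{ij})\le T\widehat F\mu_i\nu_j$, and $\bar{\mathbf E}_{ij}=0$ otherwise. Let $\bar{\mathbf A}=\mathbf L_0+\bar{\mathbf E}$.

The algorithm makes $\widetilde O(s(\Lambda+n))$ queries in expectation. The matrix $\bar{\mathbf A}$ is never formed, but each of its entries can be computed from one query.

**Lemma 4.** *With probability at least $1-3\beta$, every $\mathbf L$ of rank at most $k$ satisfies*

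$$\operatorname{cost}(\mathbf L)=\|\bar{\mathbf A}-\mathbf L\|_g+\|\mathbf E-\bar{\mathbf E}\|_g\pm O(\epsilon)\big(F+\operatorname{cost}(\mathbf L)\big).$$

*Proof.* Assume that Step 1 succeeds. Let $\mathbf M=\mathbf L-\mathbf L_0$, and let $\Omega$ be the set of deleted positions. The error term equals $\sum_\Omega\psi(\mathbf E_{ij},\mathbf M_{ij})$. Put

$$G_{ij}=g(\mathbf E_{ij})/F,\qquad H_{ij}=g(\mathbf M_{ij})/F,\qquad H_\Sigma=\sum_{i,j}H_{ij}.$$

Let $\rho_i$ and $w_j$ be the row and column sums of $G$. These are the distributions of $i_t$ and $j_t$.

Call a set $\Gamma$ of positions *row-thin* if $\sum_{j:(i,j)\in\Gamma}w_j\le\theta$ for every $i$. We claim that every such set satisfies

$$\sum_\Gamma\min\{G_{ij},H_{ij}\}\le\delta(1+H_\Sigma).\tag{3.2}$$

Apply Fact 6 to the row space of $\mathbf M$. The columns with $\sigma_j>Kw_j/\delta$ have total $G$-mass at most $\delta$. In every other column, $H_{ij}\le(Kw_j/\delta)\sum_lH_{il}$. These columns therefore contribute at most $(K\theta/\delta)H_\Sigma=\delta H_\Sigma$, which proves (3.2). The same bound holds for *column-thin* sets, defined using $\rho$.

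Call a position *visible* if $G_{ij}\ge\delta\rho_iw_j$. Call a row *wide* if the columns of its visible positions have $w$-mass greater than $\theta$. A wide row $i$ is *missed* if no $(i,j_t)$ is visible, which has probability at most $e^{-s\theta}\le\delta\beta$. If it is not missed, then $\mu_i\ge\delta\rho_i/s$. Make the same definitions for columns. By Markov's inequality, with probability at least $1-2\beta$ the missed rows and the missed columns each have $G$-mass at most $\delta$. This event does not depend on $\mathbf L$.

Now consider the following sets of positions.

1. Positions that are not visible, or lie in a missed row or column. They have $G$-mass at most $3\delta$.
2. Visible positions in rows that are not wide. This set is row-thin.
3. Visible positions in columns that are not wide. This set is column-thin.
4. Positions with $G_{ij}>\rho_iw_j/\theta$. This set is row-thin, because row $i$ of $G$ sums to $\rho_i$.

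Any other position has $G_{ij}\le\rho_iw_j/\theta\le T\mu_i\nu_j$ and is not deleted. Hence $\sum_\Omega\min\{G_{ij},H_{ij}\}\le6\delta(1+H_\Sigma)$. By Fact 2, the error is at most $13\epsilon(F+\|\mathbf M\|_g)$. Finally, $\|\mathbf M\|_g\le2^q(F+\operatorname{cost}(\mathbf L))$. □

## 3.2 Cost Approximation for Stable Losses

With $\mathbf M=\mathbf L-\mathbf L_0$, Lemma 4 can be rewritten as

$$\operatorname{cost}(\mathbf L)=F+\|\mathbf M\|_g+\sum_{i,j}\psi(\bar{\mathbf E}_{ij},\mathbf M_{ij})\pm O(\epsilon)\big(F+\operatorname{cost}(\mathbf L)\big).\tag{3.3}$$

We have an estimate of the first term, and the second needs no queries. We estimate the third by sampling from $\mu\otimes\nu$.

**Theorem 5.** *Let $g$ be stable and fix $\epsilon>0$. From $n\operatorname{poly}(k\log n)$ entries of a psd matrix $\mathbf A$, one can construct a function $\widehat{\operatorname{cost}}$ such that, with probability at least $2/3$,*

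$$\widehat{\operatorname{cost}}(\mathbf L)=(1\pm\epsilon)\|\mathbf A-\mathbf L\|_g\qquad\text{for all }\mathbf L\text{ of rank at most }k.$$

*If $C_\epsilon=\operatorname{poly}(1/\epsilon)$, the number of queries is $n\operatorname{poly}(k\log n/\epsilon)$.*

*Proof.* Fix $\mathbf L_0$ and run Algorithm 3. Let $\phi_{ij}(x)=\psi(\bar{\mathbf E}_{ij},x)$ on the interval where $g(x)\le(T/\delta)\widehat F\mu_i\nu_j$, and let $\phi_{ij}(x)=0$ elsewhere. Outside this interval we have $g(\bar{\mathbf E}_{ij})\le\delta g(x)$, so Fact 2 gives $|\psi(\bar{\mathbf E}_{ij},x)|\le4\epsilon g(x)$. Thus (3.3) remains true with $\phi_{ij}(\mathbf M_{ij})$ in place of $\psi(\bar{\mathbf E}_{ij},\mathbf M_{ij})$. Note that $\phi_{ij}=0$ when $\mu_i\nu_j=0$.

Query $r$ independent positions $(a_t,b_t)\sim\mu\otimes\nu$ and define

$$\widehat{\operatorname{cost}}(\mathbf L)=\widehat F+\|\mathbf M\|_g+\frac1r\sum_{t=1}^r\frac{\phi_{a_tb_t}(\mathbf M_{a_tb_t})}{\mu_{a_t}\nu_{b_t}}.$$

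Each summand has mean $\sum_{i,j}\phi_{ij}(\mathbf M_{ij})$ and magnitude $O(T/\delta)\widehat F$.

On the interval above, both $g(x)$ and $g(\bar{\mathbf E}_{ij}-x)$ are $O(T/\delta)\widehat F\mu_i\nu_j$, and each has at most two monotone pieces. So $O(T/(\delta\epsilon))$ breakpoints cut the line into points and open intervals, on each of which $\phi_{ij}$ varies by at most $\epsilon\widehat F\mu_i\nu_j$. Call two matrices $\mathbf L$ equivalent if, for every $(i,j)$, they place $\mathbf M_{ij}$ in the same piece. Within a class, the sample average and its mean each vary by at most $\epsilon\widehat F$.

The entries of $\mathbf L=\mathbf X\mathbf Y^\top$ are quadratic in $2nk$ variables. By Fact 5, there are $(nT/(\delta\epsilon))^{O(nk)}$ classes. Take $r=nk\operatorname{poly}(T\log n/(\delta\epsilon))$ and apply Hoeffding's inequality to one member of each class. With probability $1-O(\beta)$,

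$$\big|\widehat{\operatorname{cost}}(\mathbf L)-\operatorname{cost}(\mathbf L)\big|\le O(\epsilon)\big(F+\operatorname{cost}(\mathbf L)\big)\qquad\text{for all }\mathbf L\text{ of rank at most }k.\tag{3.4}$$

Since $\mathrm{OPT}\le F$, minimizing $\widehat{\operatorname{cost}}$ to within $\epsilon\widehat F$ is an improvement step. By Lemma 3 we reach a matrix $\mathbf L_0$ with $F\le2\,\mathrm{OPT}$. If $F=0$, we know $\mathbf A$ exactly. Otherwise we repeat the construction once more, and (3.4) becomes a relative-error bound. Rescaling $\epsilon$ completes the proof. □

**Corollary 6.** *With $n\operatorname{poly}(k\log n)$ queries one can find a $(1+\epsilon)$-approximation for every stable loss and fixed $\epsilon>0$, and an $O(1)$-approximation for every doubling loss.*

*Proof.* The first claim is contained in the preceding proof. For the second, use the loss $\widetilde g(x)=\sup_{t\ge1}t^{-q}g(tx)$. It satisfies $g\le\widetilde g\le2^qg$. It also satisfies $\widetilde g(tx)\le t^q\widetilde g(x)$ for $t\ge1$, so it is stable. □

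## 3.3 Entrywise $\ell_p$ Low-Rank Approximation

Theorem 5 does not bound the time needed to minimize $\widehat{\operatorname{cost}}$, and its dependence on $k$ is not optimal. We now address both points for $g(x)=|x|^p$ with $p\ge1$.

| Result | Setting | Output rank | Queries | Operations |
|---|---|---|---|---|
| [BBB+19] | General, $0<p<2$ | $k$ | $n^2$ | $n^{\operatorname{poly}(k/\epsilon)}$ |
| [MaW21] | General, $1\le p<2$ | $3k$ | $n^2$ | $\operatorname{poly}(n)+2^{\operatorname{poly}(k/\epsilon)}$ |
| [ABH26] | General, even $p$ | $k$ | $n^2$ | $n^{\operatorname{poly}(k/\epsilon)}$ |
| [BCW20] | Psd, $p=2$ | $k$ | $\widetilde O(nk/\epsilon)$ | $\widetilde O(n\operatorname{poly}(k/\epsilon))$ |
| This work | Psd, $p\ge1$ | $k$ | $\widetilde O(nk^{\max(1,p/2)}/\epsilon^{2p})$ | $\widetilde O(n\operatorname{poly}(k/\epsilon))+2^{\operatorname{poly}(k/\epsilon)}$ |

Table 3.1: Algorithms with approximation factor $1+\epsilon$, for $n\ge\operatorname{poly}(k/\epsilon)$.

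As in [BBB+19], we guess a sketch of an optimal solution, and as in [ABH26], we search near a warm start. Flattening lets us compare all the guesses on $\operatorname{poly}(k\log n/\epsilon)$ entries, so that only the best one is ever computed in full.

Run Algorithm 3 and scale so that $\widehat F=1$. In this section $\|\cdot\|$ is the entrywise $\ell_p$ norm, so $\|\bar{\mathbf E}\|\le1$. The symbol $\kappa$ stands for a quantity bounded by $\operatorname{poly}(k\log n/\epsilon)$, which may differ between occurrences. Let $m\ge k$ be the bound of Fact 7(a) for $d=k+1$.

We make three preparations.

1. Append $2m$ zero rows and $2m$ zero columns to $\bar{\mathbf A}$, $\bar{\mathbf E}$ and $\mathbf L_0$. Let the columns of $\mathbf J$ be the standard basis vectors of the new rows.
2. Write $\mathbf L_0=\mathbf U_0\mathbf X_0\mathbf V_0^\top$, where $\mathbf U_0$ and $\mathbf V_0$ are well-conditioned bases of its column and row spaces.
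3. Replace $\mu$ by the average of $\mu$, the uniform distribution on the new rows and, if $\mathbf L_0\neq0$, the distribution proportional to $\|(\mathbf U_0)_{i,*}\|^p$. Treat $\nu$ in the same way.

We still have $|\bar{\mathbf E}_{ij}|^p\le\kappa\mu_i\nu_j$. Call a column vector $\mathbf x$ *flat* if $|x_i|\le\kappa\mu_i^{1/p}$ for all $i$. A flat vector has norm at most $\kappa$. The columns of $\mathbf U_0$ and $\mathbf J$ are flat, and so are the vectors $\mathbf f_j=\bar{\mathbf E}_{*,j}/\nu_j^{1/p}$ for $\nu_j>0$.

**Definition 1.** Form a *pool* by including each column index $j$ independently with probability $\min\{1,s'\nu_j\}$. Choose a matrix $\boldsymbol\Phi$ with $m$ columns, each of which is zero or equals $\mathbf f_j$ for some $j$ in the pool. Choose also a coefficient matrix $\mathbf C$ with $m$ columns and an $m\times m$ matrix $\widetilde{\mathbf P}$, whose entries are multiples of $\eta$ of magnitude at most $\kappa$.

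Let $\mathbf D=[\mathbf U_0,\boldsymbol\Phi]\mathbf C$. Let row $i$ of $\mathbf Z$ minimize $\|\mathbf D_{i,*}-\mathbf z\widetilde{\mathbf P}\|$ over $\|\mathbf z\|_\infty\le2\|\mathbf D_{i,*}\|$, to within $\eta\|\mathbf D_{i,*}\|$. The resulting *column guess* is

$$\boldsymbol\Psi=\big[\,\mathbf U_0,\ \ [\boldsymbol\Phi,\mathbf Z]+\eta\mathbf J\,\big].$$

*Row guesses* $\boldsymbol\Psi'$ are defined in the same way from the transpose, with an independent pool.

The parameters $s'$ and $1/\eta$ are $\operatorname{poly}(k\log n/\epsilon)$ and are fixed in the next proof. Each row of $\mathbf Z$ is computed deterministically in $\kappa$ operations by projected subgradient descent.

Every guess has flat columns. Also, $\mathbf U_0$, $\boldsymbol\Phi$ and $\mathbf Z$ vanish on the new rows. For $\mathbf v=(\mathbf x,\mathbf y)$ we therefore have $\|\boldsymbol\Psi\mathbf v\|\ge\eta\|\mathbf y\|$ and $\|\mathbf U_0\mathbf x\|\le\|\boldsymbol\Psi\mathbf v\|+\kappa\|\mathbf y\|$. It follows that

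$$\|\mathbf v\|_2/\kappa\le\|\boldsymbol\Psi\mathbf v\|\le\kappa\|\mathbf v\|_2.\tag{3.5}$$

**Lemma 7.** *Fix $\mathbf L$ of rank at most $k$ with $\|\bar{\mathbf A}-\mathbf L\|\le2$. With probability at least $1-2\beta$ over the pool, there are a column guess $\boldsymbol\Psi$ and a matrix $\mathbf L'$ such that*

$$\operatorname{col}(\mathbf L')\subseteq\operatorname{col}(\boldsymbol\Psi),\qquad\operatorname{row}(\mathbf L')\subseteq\operatorname{row}(\mathbf L),\qquad\|\bar{\mathbf A}-\mathbf L'\|\le\|\bar{\mathbf A}-\mathbf L\|+O(\epsilon).$$

*Proof.* In this proof the quantities $\kappa$ do not depend on $s'$, $\eta$ or $\mathbf L$.

We first build a coreset that uses $\bar{\mathbf E}$ only through the pool. Let $\mathcal W$ be spanned by $\operatorname{row}(\mathbf L)$ and the unit vector $(\nu_j^{1/p})_j$. Let $\pi_j$ and $\mathbf S_1$ be given by Fact 7(b) for $(\bar{\mathbf A},\mathcal W)$. Couple $\mathbf S_1$ with the pool so that an index kept by $\mathbf S_1$ is in the pool whenever $\pi_j\le s'\nu_j$. Let $\mathbf A'$ agree with $\bar{\mathbf A}$ on the pool columns and with $\mathbf L_0$ elsewhere. Then

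$$\mathbb E\|(\bar{\mathbf A}-\mathbf A')\mathbf S_1\|^p\le\sum_{j:\,\pi_j>s'\nu_j}\|\bar{\mathbf E}_{*,j}\|^p\le\frac\kappa{s'}\sum_j\pi_j\le\beta\epsilon^p$$

for a suitable $s'$. With probability at least $1-2\beta$, the matrix $\mathbf S_1$ is a coreset and $\|(\bar{\mathbf A}-\mathbf A')\mathbf S_1\|\le\epsilon$.

Let $\mathbf S_2$ be the coreset of Fact 7(a) for $(\mathbf A'\mathbf S_1,\mathcal W\mathbf S_1)$. Let $\mathbf S$ consist of $m$ columns of $\mathbf S_1\mathbf S_2$, including all the nonzero ones, and put $\mathbf B=\mathbf A'\mathbf S$. For every $\mathbf X$ with rows in $\mathcal W$,

$$\|\mathbf B-\mathbf X\mathbf S\|=(1\pm3\epsilon)\|\bar{\mathbf A}-\mathbf X\|\pm2\epsilon.\tag{3.6}$$

Scaling $\mathbf X$ to infinity shows that $\mathbf S$ preserves norms on $\mathcal W$ to within a factor $2$. Apply this to $(\nu_j^{1/p})_j$. It gives $\mathbf B=\mathbf L_0\mathbf S+\boldsymbol\Phi\boldsymbol\Gamma$, where $\boldsymbol\Phi$ is as in Definition 1 and $\boldsymbol\Gamma$ is diagonal with entries of magnitude at most $2$.

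Next we specify the guess. Let $\mathbf P$ be the orthogonal projector onto $\operatorname{row}(\mathbf L\mathbf S)$, and put

$$\mathbf D^*=\mathbf B(\mathbf I-\mathbf P)=(\mathbf B-\mathbf L\mathbf S)(\mathbf I-\mathbf P).$$

By (3.6), $\|\mathbf D^*\|\le\kappa$. We can write $\mathbf D^*=[\mathbf U_0,\boldsymbol\Phi]\mathbf C^*$, where the lower block of $\mathbf C^*$ is $\boldsymbol\Gamma(\mathbf I-\mathbf P)$. That block is bounded by $\kappa$. So is the upper block, because $\boldsymbol\Phi$ has flat columns and $\mathbf U_0$ is well-conditioned. Round $\mathbf C^*$ and $\mathbf P$ to multiples of $\eta$ to obtain $\mathbf C$ and $\widetilde{\mathbf P}$. Then $\|\mathbf D-\mathbf D^*\|\le\kappa\eta$.

Write $\operatorname{dist}(\cdot)$ for the distance to the matrices with rows in $\operatorname{row}(\mathbf L\mathbf S)$. A point $\mathbf y$ of this row space nearest to $\mathbf D_{i,*}$ has $\mathbf y\mathbf P=\mathbf y$ and $\|\mathbf y\|\le2\|\mathbf D_{i,*}\|$, so it is feasible in the definition of $\mathbf Z$. For any feasible $\mathbf z$, exchanging $\mathbf P$ and $\widetilde{\mathbf P}$ changes the objective by at most $\kappa\eta\|\mathbf D_{i,*}\|$. Hence $\|\mathbf D-\mathbf Z\mathbf P\|\le\operatorname{dist}(\mathbf D)+\kappa\eta$, and

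$$\|\mathbf D^*-\mathbf Z\mathbf P\|\le\operatorname{dist}(\mathbf D^*)+\kappa\eta=\operatorname{dist}(\mathbf B)+\kappa\eta\le\|\mathbf B-\mathbf L\mathbf S\|+\kappa\eta.$$

Finally, choose $\mathbf H$ with rows in $\operatorname{row}(\mathbf L)$ and $\mathbf H\mathbf S=\mathbf P$. Then $\|\mathbf H\|\le2\|\mathbf P\|\le\kappa$. The matrix $\mathbf L''=(\mathbf B+\mathbf Z)\mathbf H$ satisfies $\mathbf B-\mathbf L''\mathbf S=\mathbf D^*-\mathbf Z\mathbf P$. Applying (3.6) to $\mathbf L''$ and to $\mathbf L$ gives

$$\|\bar{\mathbf A}-\mathbf L''\|\le\|\bar{\mathbf A}-\mathbf L\|+O(\epsilon)+\kappa\eta.$$

The matrix

$$\mathbf L'=\mathbf L_0\mathbf S\mathbf H+\big([\boldsymbol\Phi,\mathbf Z]+\eta\mathbf J\big)\begin{pmatrix}\boldsymbol\Gamma\mathbf H\\\mathbf H\end{pmatrix}$$

has the required row and column spaces and is within $\kappa\eta$ of $\mathbf L''$. Taking $\eta=\epsilon/\kappa$ completes the proof. □

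> **Algorithm 4: Improvement Step for the $\ell_p$ Loss**
> 1. Run Algorithm 3, make the preparations above, and draw the two pools. Abort if either pool has more than $s'/\beta$ elements.
> 2. Consider all *candidates* $\boldsymbol\Psi(\mathbf X_0+\boldsymbol\Delta)_k\boldsymbol\Psi'^\top$. Here $\boldsymbol\Psi$ and $\boldsymbol\Psi'$ range over the guesses, $\mathbf X_0$ is padded with zeros, and the entries of $\boldsymbol\Delta$ range over a grid of spacing $\epsilon/\kappa$ in $[-\kappa,\kappa]$.
> 3. Draw $\kappa$ positions from $\mu\otimes\nu$. Select the candidate $\mathbf L$ with the least sample mean of $|\bar{\mathbf A}_{ij}-\mathbf L_{ij}|^p/(\mu_i\nu_j)$.
> 4. Compute the factors of this candidate, and return them without the appended coordinates.

**Theorem 8.** *Fix $p\ge1$. Given a psd matrix $\mathbf A$, one can find $\mathbf X,\mathbf Y\in\mathbb R^{n\times k}$ such that, with probability at least $2/3$,*

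$$\|\mathbf A-\mathbf X\mathbf Y^\top\|_p^p\le(1+\epsilon)\min_{\operatorname{rank}\mathbf L\le k}\|\mathbf A-\mathbf L\|_p^p.$$

*The algorithm uses $\widetilde O\big(nk^{\max(1,p/2)}/\epsilon^{2p}+\operatorname{poly}(k/\epsilon)\big)$ queries and $\widetilde O(n\operatorname{poly}(k/\epsilon))+2^{\operatorname{poly}(k/\epsilon)}$ operations.*

*Proof.* We show that Algorithm 4 is an improvement step. The error bound then follows from Lemma 3, after rescaling $\epsilon$.

Let $v\le1$ be the least value of $\|\bar{\mathbf A}-\mathbf L\|$ over matrices of rank at most $k$. Appending zeros does not change $v$. Apply Lemma 7 to a minimizer, and then apply its transpose to the result. The second application keeps the column space inside $\operatorname{col}(\boldsymbol\Psi)$. We obtain a matrix $\boldsymbol\Psi\mathbf X^*\boldsymbol\Psi'^\top$ of rank at most $k$ within distance $v+O(\epsilon)$ of $\bar{\mathbf A}$.

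By (3.5) and its transpose, $\|\boldsymbol\Psi\mathbf X\boldsymbol\Psi'^\top\|$ and $\|\mathbf X\|_F$ agree to within a factor $\kappa$ for all $\mathbf X$. Since $\mathbf L_0=\boldsymbol\Psi\mathbf X_0\boldsymbol\Psi'^\top$, we have $\|\mathbf X^*-\mathbf X_0\|_F\le\kappa$. The guesses have full column rank, so $\operatorname{rank}\mathbf X^*\le k$. Hence

$$\|(\mathbf X_0+\boldsymbol\Delta)_k-\mathbf X^*\|_F\le2\|\mathbf X_0+\boldsymbol\Delta-\mathbf X^*\|_F.$$

Choosing the nearest grid point shows that some candidate is within $v+O(\epsilon)$ of $\bar{\mathbf A}$.

Since $\operatorname{rank}\mathbf X_0\le k$, we also have $\|(\mathbf X_0+\boldsymbol\Delta)_k-\mathbf X_0\|_F\le2\|\boldsymbol\Delta\|_F\le\kappa$. By flatness, *every* candidate therefore satisfies $|\bar{\mathbf A}_{ij}-\mathbf L_{ij}|^p\le\kappa\mu_i\nu_j$. There are $\kappa^{O(m^2)}$ candidates. By Hoeffding's inequality, with probability $1-\beta$ Step 3 estimates all the values $\|\bar{\mathbf A}-\mathbf L\|^p$ to within $\epsilon$. The selected candidate has $\|\bar{\mathbf A}-\mathbf L\|^p\le v^p+O(\epsilon)$, and removing the appended coordinates cannot increase this.

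Now apply Lemma 4 to the selected matrix and to an optimal approximation of $\mathbf A$. The term $\|\mathbf E-\bar{\mathbf E}\|_g$ cancels, leaving $\operatorname{cost}(\mathbf L)\le\mathrm{OPT}+O(\epsilon)F$. The total failure probability, including the abort in Step 1, is $O(\beta)$.

We turn to the complexity. Since $\delta=\Omega(\epsilon^p)$, we have $s=\widetilde O(k^{\max(1,p/2)}/\epsilon^{2p})$. By Lemma 1 and Theorem 2, Step 1 meets the stated bounds. To evaluate all candidates at a position $(i,j)$, we need only the pool entries of row $i$ and of column $j$. Thus Step 3 uses $\kappa$ queries and $\kappa^{O(m^2)}\le2^{\operatorname{poly}(k/\epsilon)}+O(n)$ operations. Step 4 reads at most $m$ columns and $m$ rows, and uses $n\kappa$ operations. Here $m=\widetilde O(k^{\max(1,p/2)}/\epsilon^{2p})$, because $\max(2,p)\le2p$. There are $O(\log n)$ improvement steps in all. □

# Chapter 4: Query Lower Bounds

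We now show that the conditions on $g$ are necessary and that the bounds for $\ell_p$ are nearly tight. Our main instance is a signed version of the hidden-block matrix of [MW17]. The random signs let us treat all losses at once.

Let $b\ge2$ and $tb\le n/2$. Choose $t$ disjoint *blocks* of $b$ indices uniformly at random, and choose independent uniform signs $\xi_1,\dots,\xi_n$. Define $\mathbf A^{t,b}$ to have unit diagonal, entries $\xi_i\xi_j$ within each block, and zeros elsewhere. This matrix is psd. Given an output $\mathbf L$, call an off-diagonal position in a block *wrong* if $\mathbf L_{ij}\xi_i\xi_j\le0$.

**Lemma 9.** *Suppose an algorithm makes at most $n^2/(40b^2)$ queries to $\mathbf A^{t,b}$. With probability at least $7/18>1/3$, at least $tb(b-1)/10$ positions are wrong.*

*Proof.* Fix the algorithm's coins. Fix all the blocks but one, together with their signs, and run the algorithm with the off-diagonal entries of the remaining block set to zero. That block is a uniform subset of at least $n/2$ indices. Each off-diagonal query lands in it with probability at most $(2b/n)^2$, so with probability at least $0.9$ none does. In that case the output is the same as on the true input, and it is independent of the block's signs.

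The expected fraction of wrong positions is therefore at least $0.45$. A random variable in $[0,1]$ with this mean is at least $0.1$ with probability at least $0.35/0.9=7/18$. □

**Theorem 10.** *Let $k=1$.*

*(a) If $g$ is not doubling, then for every $n\ge4$ and $\alpha\ge1$, an $\alpha$-approximation requires more than $n^2/160$ queries.*

*(b) If $g$ is doubling but not stable, then there is $\epsilon>0$ such that, for infinitely many $n$, a $(1+\epsilon)$-approximation requires more than $n^2/160$ queries.*

*Proof.* (a) Choose $x>0$ with $g(2x)>\alpha n^2g(x)$, and use the input $2x\mathbf A^{1,2}$. The matrix $x\boldsymbol\xi\boldsymbol\xi^\top$ costs $n^2g(x)$. A single wrong position costs at least $g(2x)$. Apply Lemma 9.

(b) Fix $\epsilon_0\in(0,1]$ for which (1.1) fails with every constant. Let $J=\lceil300/\epsilon_0\rceil$, let $n_1$ be any large multiple of $4$, and put $n_{l+1}=n_l^4$. Choose $x$ and $y$ with $z=x+y>0$ and

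$$g(z)>(1+\epsilon_0)g(x)+n_J^2\,g(y).$$

Rescale $g$ so that $g(z)=1$, and define $\chi(u)=\inf\{g(z-v):g(v)\le u\}$. This function is nonincreasing, takes values in $[0,1]$, and has $\chi(n_J^{-2})\le g(x)\le1-\epsilon_0/2$. The differences $\chi(n_l^{-2})-\chi(n_l^{-1/2})$ telescope. So for some $n\in\{n_1,\dots,n_J\}$,

$$\chi(n^{-2})\le\chi_0+1/J,\qquad\text{where }\chi_0:=\chi(n^{-1/2})\le1-\epsilon_0/2.$$

Use the input $z\mathbf A^{n/4,2}$, which has $3n/2$ nonzero entries. The matrices $v\boldsymbol\xi\boldsymbol\xi^\top$ with $g(v)\le n^{-2}$ show that $\mathrm{OPT}\le\frac{3n}2(\chi_0+1/J)+1$. The zero matrix shows that $\mathrm{OPT}\le3n/2$.

Let $\mathbf L$ be the output. We may assume that it costs at most $4n$, so $\|\mathbf L\|_g=O(n)$. Call an entry *large* if $g(\mathbf L_{ij})>n^{-1/2}$. There are $O(n^{3/2})$ large entries. Sort the rows and columns by decreasing magnitude of the two factors of $\mathbf L$. If position $(i,j)$ is large, then so are all $ij$ positions weakly above it and to its left. Thus $O(n^{3/4})$ rows and columns cover the large entries, and these meet only $O(n^{3/4})$ nonzero entries of the input.

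Every other nonzero entry of the input costs at least $\chi_0$, and every wrong position costs at least $1$. By Lemma 9, with probability greater than $1/3$,

$$\operatorname{cost}(\mathbf L)\ge\frac{3n}2\chi_0+\frac n{20}(1-\chi_0)-O(n^{3/4})\ge\mathrm{OPT}+\frac{\epsilon_0n}{50}-O(n^{3/4}).$$

For large $n_1$, this exceeds $(1+\epsilon_0/100)\,\mathrm{OPT}$. □

The next theorem explains the exponent of $k$ in Theorem 8. When $p>2$, a matrix of rank $k$ can fit about $k^{p/2}$ blocks at once.

**Theorem 11.** *Fix $p\ge1$ and $\alpha\ge1$. For $n\ge Ck^{\max(1,p/2)}$ with $C=C(p,\alpha)$, an $\alpha$-approximation under the $\ell_p$ loss requires $\Omega(nk^{\max(1,p/2)})$ queries.*

*Proof.* Let $t=\max\{k,\lfloor(k/p)^{p/2}/(80\alpha)\rfloor\}$ and $b=\lceil\sqrt{80\alpha n/t}\rceil$. For large $C$ we have $b\ge2$ and $tb\le n/2$. There are unit vectors $\mathbf z_1,\dots,\mathbf z_t\in\mathbb R^k$ with

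$$\sum_{l\ne l'}|\langle\mathbf z_l,\mathbf z_{l'}\rangle|^p\le\frac t{80\alpha}.$$

If $t=k$, take them orthonormal. Otherwise $p>2$, and we take normalized random sign vectors, for which Khintchine's inequality gives $\mathbb E|\langle\mathbf z_l,\mathbf z_{l'}\rangle|^p\le(p/k)^{p/2}$.

Assign the vector $\xi_i\mathbf z_l$ to each index $i$ in block $l$, and assign zero to all other indices. The Gram matrix of these vectors shows that $\mathbf A^{t,b}$ has

$$\mathrm{OPT}\le n+\frac{tb^2}{80\alpha}\le\frac{tb^2}{40\alpha}.$$

By Lemma 9, an algorithm that makes at most $n^2/(40b^2)=\Theta(nt)$ queries pays at least $tb^2/20$ with probability greater than $1/3$. □

For the dependence on $\epsilon$, we place biased coins inside a psd matrix, following the lower bound for active $\ell_1$ regression [CD21].

**Theorem 12.** *Let $k\ge2$, $\epsilon\le1/100$ and $n\ge Ck/\epsilon^3$, where $C$ is a large absolute constant. A $(1+\epsilon)$-approximation under the $\ell_1$ loss requires $\Omega(nk/\epsilon^2)$ queries.*

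*Proof.* Let $\gamma=50\epsilon$ and $k'=\lfloor k/2\rfloor$. By padding with zeros, we may assume that $n=2d$ with $k'$ dividing $d$. Split the columns of a $d\times d$ array into $k'$ equal groups, which splits each row into $k'$ *cells*. Let $\boldsymbol\Theta$ take an independent uniform sign on each cell. Given $\boldsymbol\Theta$, let $\mathbf B$ have independent $\pm1$ entries with mean $\gamma\boldsymbol\Theta$. Put

$$\mathbf A=\begin{pmatrix}d\mathbf I&\mathbf B\\\mathbf B^\top&d\mathbf I\end{pmatrix},\qquad\mathbf L^*=\begin{pmatrix}0&\boldsymbol\Theta\\\boldsymbol\Theta^\top&0\end{pmatrix}.$$

The matrix $\mathbf A$ is diagonally dominant and hence psd. Since $\operatorname{rank}\mathbf L^*\le k$, Chebyshev's inequality gives $\mathrm{OPT}\le2d^2+2(1-\gamma)d^2+O(d)$ with probability $0.99$. We always have $\mathrm{OPT}\le\|\mathbf A\|_1=4d^2$.

Suppose an algorithm reads at most $Q=dk'/(300\gamma^2)$ entries of $\mathbf B$, of which $Q_c$ lie in cell $c$. Compare the laws of its transcript under the two signs of $c$. Each entry read in $c$ contributes at most $3\gamma^2$ to their relative entropy. By the chain rule, convexity and Pinsker's inequality, their total variation distance is at most $(3\gamma^2\,\mathbb EQ_c)^{1/2}$. The average of this bound over the cells is at most $0.1$.

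Let $\mathbf L$ be the output. Call a position in an off-diagonal block wrong if $\mathbf L_{ij}\mathbf L^*_{ij}\le0$. The expected fraction of wrong positions is at least $0.45$. As in Lemma 9, at least $d^2/5$ positions are wrong with probability at least $7/18$.

Condition on $\boldsymbol\Theta$ and the transcript. The unread entries of $\mathbf B$ remain independent, and each affects the cost by at most $4$. An unread position has expected cost at least $1-\gamma$, and at least $1$ if it is wrong. On the event above, and except with probability $0.01$, the off-diagonal blocks therefore cost at least

$$2(1-\gamma)d^2+\gamma d^2/5-2Q-O(d).$$

It remains to show that $\mathbf L$ saves little on the diagonal. We may assume that $\operatorname{cost}(\mathbf L)\le9d^2$, so $\|\mathbf L\|_1\le13d^2$. By Fact 6 and the Cauchy–Schwarz inequality,

$$\sum_i\min\{d,|\mathbf L_{ii}|\}\le\sum_i\sqrt{d\,\sigma_i\|\mathbf L_{i,*}\|_1}=O(\sqrt k\,d^{3/2}).$$

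So the diagonal costs at least $2d^2-O(\sqrt k\,d^{3/2})$. For large $C$, all the error terms together are at most $\gamma d^2/10$. With probability at least $7/18-0.02>1/3$, we conclude that

$$\operatorname{cost}(\mathbf L)\ge\mathrm{OPT}+\gamma d^2/10>(1+\epsilon)\,\mathrm{OPT}.\qquad\square$$

# Chapter 5: Discussion

Sublinear relative-error approximation of psd matrices does not depend on the Frobenius norm. A monotone entrywise loss admits it at every accuracy exactly when the loss is stable, and to within a constant factor exactly when the loss is doubling.

The upper bounds use positive semidefiniteness only to obtain a warm start and to sample from residuals. The sampler also estimates the cost of any approximation found. Combined with [BCW20], Theorem 2 estimates $\|\mathbf A-\mathbf A_k\|_F^2$ to relative error in time nearly linear in $n$, a task raised in [MW17, Section 1.5].

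## 5.1 Open Questions

We have determined the dependence on $\epsilon$ only for $p=1$. At $p=2$ our factor $\epsilon^{-2p}$ is worse than the factor $\epsilon^{-1}$ of [BCW20], and we expect that it can be improved for every $p>1$.

For losses other than $\ell_p$ with $p\ge1$, we bound queries but not running time. It would be useful to have an analogue of Theorem 8 for the Huber loss, and to know its optimal dependence on $k$.

Finally, Theorem 8 spends time exponential in $\operatorname{poly}(k/\epsilon)$. For general matrices and $1<p<2$, time exponential in a power of $k$ is necessary under the Small Set Expansion and Exponential Time hypotheses [BBB+19]. We have not shown that it is necessary for psd inputs.
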